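# A Horizon-Pooled Multi-Step Koopman Predictor with Minimax Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step extended dynamic mode decomposition (EDMD) fits the $H$-step predictor of Koopman-based model predictive control from $M$ trajectories. Its known error bound, per predicted step, is of order $H\log M/M$ and requires more than $H$ trajectories. This paper gives an estimator that pools data across prediction steps. It uses the same data, predictor class and hypotheses, and its bound is never worse, up to a universal constant. If the initial distribution is invariant, its per-step error is of order $\log\min\{M,H\}/M$ for every bounded nonlinear system, without mixing, stability or continuity assumptions. If the initial distribution is at $\chi^2$-divergence at most one from an invariant one and $H\ge M$, the order is $\sqrt{\log H/M}$. In general it is $H/M$. One estimator attains all three rates. We prove that each is minimax optimal, including the logarithms and the dependence on the dimensions.

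## 1. Introduction

Koopman-based model predictive control (MPC) replaces a nonlinear plant by a predictor that is linear in the planned inputs, so that each control update is a quadratic program [2]. Given a dictionary $\Psi$ of $N$ observables, the predictor is

$$
(x_1,\dots,x_H)\approx \mathbf E\,\Psi(x_0)+\mathbf F\,(u_0,\dots,u_{H-1}),\tag{1}
$$

where $\mathbf F$ is block lower triangular.

Tan, Zhou, Braatz, Drgoňa and Wu [1] fit (1) by one least-squares regression per prediction step. Let $B_x$, $B_\psi$ and $R_u$ bound the states, the observables and the inputs. Their main result, Theorem 2 of [1], states that if $M\ge C(NB_\psi^2+HR_u^2)\log M$, then with probability at least $1-2Hn_xM^{-2}$ the excess prediction error is at most

$$
C\,\frac{Hn_xB_x^2\,(NB_\psi^2+HR_u^2)\log M}{M}.\tag{2}
$$

This paper determines when the quadratic dependence on $H$ can be removed, and what replaces it.

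### 1.1 Related work

Direct estimation of (1) also appears in [3]. For linear systems, Somalwar et al. [4] compute the asymptotic error of direct multi-step regression and find an extra factor $H$ in its input term. General random-design results [5, 6] give sharper analyses of each individual regression, but treating the steps separately cannot remove this factor (Theorem 2(b) below).

For linear systems $\mathbf F$ is block Toeplitz, and finite-sample analyses use this structure [7, 8, 9]. Zheng and Li [9] have the data model closest to ours. Their bound needs of order $Hn_u$ trajectories, and they point out that the factor $H$ is redundant by a parameter count. Tu et al. [10] obtain rates from many trajectories without mixing when the linear model is well specified. Here the residual is an arbitrary nonlinear function of the regressors, a situation in which linear variance formulas are known to be optimistic [12].

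Several ingredients of our estimator are established ideas. Cross-correlation with a white input is the method of Lee and Schetzen [11]. The Fourier expansion along diagonals is the delay–Doppler representation [13], whose sparsity is used in [14]. Bounding a Toeplitz matrix by a random trigonometric polynomial is used in [15]. The selection rule follows Birgé and Massart [16], and the shape of the rate (8) is familiar from $\ell_1$-balls [17]. To our knowledge, the resulting bounds for nonlinear systems and the matching lower bounds are new.

### 1.2 Contributions

Theorem 1 bounds the error of the pooled estimator for all $M$ and $H$ under the hypotheses of [1]. The bound depends on a number $\chi\in[0,\infty]$ that measures how far the initial distribution is from invariance. The estimator does not need to know $\chi$. Theorem 2 gives lower bounds for all estimators. Table 1 lists three cases in which the bounds match.

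**Table 1.** Excess error divided by $HB_x^2$, for inputs uniform on $\{\pm1\}^{n_u}$. The last three rates are capped at one and are optimal up to universal constants.

| Result | Condition | Rate |
|---|---|---|
| Theorem 2 of [1] | $M\ge C(NB_\psi^2+Hn_u)\log M$ | $n_x(NB_\psi^2+Hn_u)\log M/M$ |
| This paper | none | $(N+Hn_u)/M$ |
| This paper | $\chi\le1$, $H\ge M$ | $N/M+\sqrt{(n_u+\log H)/M}$ |
| This paper | $\chi=0$ | $(N+n_u+\log\min\{M,H\})/M$ |

### 1.3 Notations

The norm $\|\cdot\|$ of a vector, matrix or list of matrices is the Euclidean norm of all its entries, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$, $\mathsf e(v)=\exp(2\pi\mathrm iv)$ and $\mathbb Z_n=\mathbb Z/n\mathbb Z$. The letters $c,C$ denote positive universal constants that may change between lines. Numbered constants are fixed.

## 2. Problem Formulation and Preliminaries

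Consider $x_{t+1}=f(x_t,u_t)$, where $f:\Omega\times\mathcal U\to\Omega$ is Borel, $\Omega\subseteq\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$. The initial state $x_0\sim\mu_x$ and the inputs $u_\ell\sim\mu_u$ are independent. Stack $X=(x_1,\dots,x_H)$ and $U=(u_0,\dots,u_{H-1})$. The data are $M$ independent copies $(x_{j,0},U_j,X_j)$.

**Assumption 1.**

- $\|x\|\le B_x$ on $\Omega$.
- $\Psi(x_0)$ has mean zero and covariance $I_N$, and its entries are bounded by $B_\psi$.
- $u_0$ has mean zero and covariance $I_{n_u}$, and $\|u_0\|\le R_u$.

These conditions are among the hypotheses of (2). Let $\kappa$ be any number such that the coordinates of $u_0$ split into independent groups, each of norm at most $\kappa$. Necessarily $\kappa\ge1$. The choice $\kappa=R_u$ is always allowed, and $\kappa=1$ is allowed for uniform binary inputs.

For a causal predictor $\Theta=(\mathbf E,\mathbf F)$ let $\mathbf{Err}(\Theta)=\mathbb E\|X-\mathbf E\Psi(x_0)-\mathbf FU\|^2$. The regressors are orthonormal, so the minimizer $\Theta_\star$ has blocks

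$$
E_{\star,t}=\mathbb E[x_t\Psi(x_0)^\top],\qquad F_{\star,t,\ell}=\mathbb E[x_tu_\ell^\top],
$$

and the excess error is

$$
\mathcal E(\Theta):=\mathbf{Err}(\Theta)-\mathbf{Err}(\Theta_\star)=\|\Theta-\Theta_\star\|^2.
$$

By Bessel's inequality, each block row of $\Theta_\star$ has norm at most $B_x$.

## 3. Horizon-Pooled Multi-step EDMD

### 3.1 Decomposition along diagonals

The diagonal of $\mathbf F$ with lag $k=t-\ell$ has $H-k+1$ blocks. For each $n\in\{1,2,4,\dots\}$ with $n\le H$, put

$$
K_n=\{k\ge1:\ n\le H-k+1<2n\}.
$$

Define two *patches* $\mathcal P=\{(t,\ell)\in J\times I:\ t-\ell\in K_n\}$ by the integer intervals

$$
(J,I)=\big((H-2n,H],\,[0,n)\big)\quad\text{and}\quad (J,I)=\big((H-n,H],\,[0,2n)\big),
$$

with $J$ intersected with $[1,H]$ and $I$ with $[0,H-1]$. They contain, respectively, the first $n$ and the last $n$ blocks of each diagonal in $K_n$. Every causal block therefore lies in one or two patches, and $\sum_{\mathcal P}n\le4H$.

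Fix a patch. For $d=0,\dots,n-1$ define $\beta_d=(\beta_{d,k})_{k\in K_n}$ by

$$
\beta_{d,k}=\frac1n\sum_{\ell:\,(\ell+k,\ell)\in\mathcal P}F_{\star,\ell+k,\ell}\ \mathsf e(-d\ell/n).\tag{3}
$$

On the patch, $F_{\star,t,\ell}=\sum_d\beta_{d,t-\ell}\,\mathsf e(d\ell/n)$, and $\beta_0$ is the Toeplitz part. Let $Z_d$ be given by (3) with $x_{\ell+k}u_\ell^\top$ in place of $F_{\star,\ell+k,\ell}$. Its sample mean $\bar Z_d$ is unbiased for $\beta_d$.

For $\omega\in\mathbb Z_{4n}$ set

$$
\tilde x_\omega=\frac1{2n}\sum_{t\in J}x_t\,\mathsf e\Big(-\frac{\omega t}{4n}\Big),\qquad 
\tilde u_\omega=\frac1{\sqrt n}\sum_{\ell\in I}u_\ell\,\mathsf e\Big(\frac{\omega\ell}{4n}\Big).
$$

Let $(\mathcal LA)_k=(4n)^{-1/2}\sum_\omega A_\omega\mathsf e(\omega k/4n)$ for $k\in K_n$. This is a unitary transform followed by a restriction, hence a contraction. Since $J-I$ is an interval of fewer than $4n$ integers, summing over $\omega$ gives

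$$
Z_d=\mathcal L\big[(\tilde x_\omega\tilde u_{\omega-4d}^\top)_\omega\big].\tag{4}
$$

This identity holds for every trajectory, however the states depend on the inputs. It takes the place of a mixing assumption.

### 3.2 The estimator

For sufficiently large universal constants $C_1,C_2\ge1$, put

$$
\tau=C_1\big(n_u+\kappa^2\log(eM)\big),\qquad w(s)=s\big(n_u+\kappa^2\log(eH/s)\big),\quad w(0)=0.
$$

The function $w$ increases on $[0,H]$. Call $D\subseteq\{1,\dots,n-1\}$ *admissible* if $w(|D|)\le M$. Write $D^c=\{1,\dots,n-1\}\setminus D$ and $\|\beta\|_D^2=\sum_{d\in D}\|\beta_d\|^2$.

**Algorithm 1.**

1. On each patch, let $\hat\beta_0$ be the sample mean of
$$
Z_0^\tau=\mathcal L\big[(\tilde x_\omega\tilde u_\omega^\top\mathbf 1\{\|\tilde u_\omega\|^2\le\tau\})_\omega\big].\tag{5}
$$
2. On each patch, choose an admissible $\hat D$ minimizing
$$
\|\bar Z\|_{D^c}^2+C_2B_x^2\,w(|D|)/M.\tag{6}
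$$
For $d\ne0$, set $\hat\beta_d=\bar Z_d\mathbf 1\{d\in\hat D\}$.
3. Set $\hat F_{t,\ell}=\operatorname{Re}\sum_d\hat\beta_{d,t-\ell}\,\mathsf e(d\ell/n)$, using the first patch that contains $(t,\ell)$. Noncausal blocks are zero.
4. Set $\hat{\mathbf E}=M^{-1}\sum_jX_j\Psi(x_{j,0})^\top$.
5. Output the projection $\hat\Theta$ of $(\hat{\mathbf E},\hat{\mathbf F})$ onto the ball $\{\|\Theta\|\le B_x\sqrt H\}$.

## 4. Theoretical Analysis

### 4.1 Analysis framework

A probability measure $\nu$ on $\Omega$ is *invariant* if $f(x,u)\sim\nu$ when $(x,u)\sim\nu\otimes\mu_u$. Define

$$
\chi=\inf\Big\{\Big\|\frac{d\mu_x}{d\nu}-1\Big\|_{L^2(\nu)}:\ \nu\text{ invariant},\ \mu_x\ll\nu\Big\},\tag{7}
$$

with $\inf\emptyset=\infty$. The invariance condition that [1] imposes in its single-step analysis gives $\chi=0$. For $a\ge0$ let

$$
\Lambda_a(\chi)=\max_{s\in\{1,\dots,H\}}\min\Big\{\frac{\chi^2}{s},\ \frac{s\,(n_u+a\log(eH/s))}{M}\Big\}.\tag{8}
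$$

Bounding the minimum by either term or by their geometric mean gives

$$
\Lambda_a(\chi)\le\min\Big\{\chi^2,\ \chi\sqrt{\frac{n_u+a\log(eH)}M},\ \frac{H(n_u+a)}M\Big\}.\tag{9}
$$

We use four published inequalities.

- **(F1)** [18] If $\Phi$ is a convex 1-Lipschitz function of independent random vectors of norm at most $\kappa$, then $\|\Phi-\mathbb E\Phi\|_{L^p}\le C\kappa\sqrt p$ for $p\ge1$.
- **(F2)** [19] Suppose $\|V\|\le b$, $\mathbb E\|V\|^2\le v$, and $\mathbb E|\langle a,V\rangle|^2\le v_0$ for all unit $a$. With probability at least $1-e^{-z}$, the mean $\bar V$ of $M$ independent copies satisfies $\|\bar V-\mathbb EV\|^2\le C(v/M+v_0z/M+b^2z^2/M^2)$.
- **(F3)** [20] For $a\in\ell^1(\mathbb Z)$ and $\lambda>0$, at most $C\sum_j|a_j|/\lambda$ integers $m$ satisfy $|\sum_{j\ne m}a_j/(j-m)|>\lambda$.
- **(F4)** [21] If $v_1,\dots,v_q$ have pairwise distances at least $a$ and entries bounded by $b$, and $\epsilon$ is a uniform sign vector, then $\mathbb E\max_i\langle v_i,\epsilon\rangle\ge c\min\{a\sqrt{\log q},a^2/b\}$.

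### 4.2 Error of the pooled predictor

The next three lemmas concern one patch, under Assumption 1. For $z\ge1$ let

$$
\Delta(z)=\frac{\kappa^2z}M+\frac{\tau z^2}{M^2},\qquad \rho_0=\frac{n_u+\kappa^2\log(e\min\{M,H\})}{M}.
$$

**Lemma 1 (Toeplitz part).** With probability at least $1-e^{-z}$,
$$\|\hat\beta_0-\beta_0\|^2\le CB_x^2\big(\rho_0+\Delta(z)\big).$$

**Lemma 2 (Time-varying part).** With probability at least $1-e^{-z}$, every admissible $D$ satisfies
$$\sum_{d\ne0}\|\hat\beta_d-\beta_d\|^2\le5\|\beta\|_{D^c}^2+CB_x^2\big(w(|D|)/M+\Delta(z)\big).$$

**Lemma 3 (Sparsity).** For every $\lambda>0$,
$$\#\{d\ne0:\ \|\beta_d\|>\lambda\}\le CB_x\chi/\lambda.$$

The proofs are in Appendices A–C. Lemma 3 shows that a time-invariant system started near an invariant law has few significant modulation frequencies, even if it never approaches that law.

**Theorem 1 (Pooled multi-step estimation error).** Let Assumption 1 hold, and put

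$$
\rho=\frac{N+n_u+\kappa^2\log(e\min\{M,H\})}{M}+\Lambda_{\kappa^2}(\chi).
$$

For all $M,H\ge1$, the output of Algorithm 1 satisfies

$$
\mathbb E\,\mathcal E(\hat\Theta)\le CHB_x^2\min\{1,\rho\}.\tag{10}
$$

For every $z\ge1$, with probability at least $1-e^{-z}$,

$$
\mathcal E(\hat\Theta)\le CHB_x^2\Big(\rho+\frac{\kappa^2z}{M}+\frac{(NB_\psi^2+\tau)z^2}{M^2}\Big).\tag{11}
$$

**Proof.** The ball in Step 5 contains $\Theta_\star$. Hence the projection does not increase the error, and $\mathcal E(\hat\Theta)\le4HB_x^2$. We may therefore assume $\Lambda:=\Lambda_{\kappa^2}(\chi)<1$.

Let $s$ be the largest integer in $[1,H]$ with $w(s)/M\le\chi^2/s$, or $s=0$ if there is none. By (8), $w(s)/M\le\Lambda<1$. If $s<H$, maximality also gives $\chi^2/(s+1)\le\Lambda$.

On each patch let $D$ index the $\min\{s,n-1\}$ largest values of $\|\beta_d\|$ with $d\ne0$. This set is admissible. Either $D^c$ is empty, or $s<H$ and Lemma 3 gives

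$$
\|\beta\|_{D^c}^2\le\sum_{j>s}\frac{CB_x^2\chi^2}{j^2}\le CB_x^2\Lambda.
$$

Apply Lemmas 1 and 2 with $z_n=z+3+\log(H/n)$. The total failure probability is at most $4\sum_ne^{-z_n}\le8e^{-z-3}<e^{-z}/2$. Outside this event, Parseval's identity yields

$$
\begin{aligned}
\|\hat{\mathbf F}-\mathbf F_\star\|^2&\le\sum_{\mathcal P}n\sum_d\|\hat\beta_d-\beta_d\|^2\\
&\le CB_x^2\sum_{\mathcal P}n\big(\rho_0+\Lambda+\Delta(z_n)\big)\le CHB_x^2\big(\rho_0+\Lambda+\Delta(z)\big).
\end{aligned}\tag{12}
$$

The last step uses $\sum_nn(1+\log(H/n))^2\le CH$ over powers of two.

For $V=X\Psi(x_0)^\top$, (F2) applies with $b^2=HB_x^2NB_\psi^2$, $v=HB_x^2N$ and $v_0=HB_x^2$. Using it at level $z+1$ and adding (12) proves (11).

Finally, $\mathbb E\|\hat{\mathbf E}-\mathbf E_\star\|^2\le v/M$. Integrating the tail bound (12) and using $\Delta(1)\le C\rho_0$ proves (10). ∎

**Remark 1 (Other initial laws).** Let $x_t'$ be driven by the same inputs from another initial law, with $(x_0,x_0')$ independent of the inputs. Let $\chi'$ be the value of (7) for that law. Bessel's inequality gives $\|\mathbf F_\star-\mathbf F_\star'\|^2\le\delta:=\sum_{t\le H}\mathbb E\|x_t-x_t'\|^2$. Choosing $D$ from $\mathbf F_\star'$ in the proof shows that (10) and (11) hold with $\chi'$ in place of $\chi$, after adding $C\delta$. For a uniformly contracting system with an invariant law, one can take $\chi'=0$ with $\delta$ bounded independently of $H$.

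### 4.3 Minimax lower bounds

Call an estimator *horizon-wise* if, for each $t$, its $t$-th block row is computed from $(x_{j,0},U_j,x_{j,t})_{j\le M}$ alone. The least-squares and elastic-net regressions of [1] are horizon-wise.

**Theorem 2 (Lower bounds).** Let $\mu_u$ be uniform on $\mathcal U=\{\pm1\}^{n_u}$. Fix $N,n_x,n_u,M,H\ge1$, $B_x>0$ and $\bar\chi\in[0,\infty]$. There are $\Omega,\mu_x,\Psi$ satisfying Assumption 1 with $B_\psi=1$ for which the following hold, even if the estimator knows them.

(a) For every estimator $\tilde\Theta$ there is a system $f$ with $\chi\le\bar\chi$ and

$$
\mathbb E\,\mathcal E(\tilde\Theta)\ge cHB_x^2\min\Big\{1,\ \frac{N+n_u+\log(e\min\{M,H\})}{M}+\Lambda_{1/(1+\bar\chi^2)}(\bar\chi)\Big\}.
$$

(b) For every horizon-wise estimator $\tilde\Theta$ there is a system $f$ that leaves $\mu_x$ invariant and satisfies

$$
\mathbb E\,\mathcal E(\tilde\Theta)\ge cHB_x^2\min\{1,Hn_u/M\}.
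$$

These systems are deterministic, and their Koopman operators $g\mapsto g\circ f(\cdot,u)$ are bounded on $L^2(\mu_x)$, as [1] assumes.

**Proof.** See Appendix D.

### 4.4 Comparison with horizon-wise multi-step EDMD

Take $\kappa=R_u$, $M\ge2$ and $z=2\log M$ in (11). Since $n_u\le R_u^2$ and $B_\psi\ge1$, inequality (9) recovers (2) without the factor $n_x$, without the sample-size condition, and with failure probability $M^{-2}$.

When $\chi=0$, the bound becomes linear in $H$ for every $M$. Theorem 2(b) shows that no sharper analysis of horizon-wise regression could give this improvement.

For binary inputs, (10) and Theorem 2(a) agree up to universal constants when $\bar\chi\le1$, when $\bar\chi=\infty$, and when $n_u\ge\log H$. In the remaining cases they differ by at most a constant times $\min\{1+\bar\chi^2,\,1+\log(eH)/n_u\}$. We have not closed this gap. The warm-start row of Table 1 follows from (9) and from taking $s=\lceil\sqrt{M/(n_u+\log(eH))}\,\rceil$ in (8).

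## 5. Practical Guidelines

### 5.1 Offline and online computation

The $\bar Z_d$ are Fourier transforms of the diagonals of $M^{-1}\sum_jX_jU_j^\top$. The penalty in (6) depends only on $|D|$, so sorting solves Step 2. No matrix is inverted. The output has the causal form (1), so the online quadratic program keeps its size and structure.

### 5.2 Data requirements

With binary inputs and $\chi=0$, a per-step expected excess error of $\varepsilon B_x^2$ needs only

$$
M=O\big((N+n_u+\log(1/\varepsilon))/\varepsilon\big)
$$

trajectories, whatever the horizon. The algorithm uses the normalization in Assumption 1 explicitly. Unlike least squares, it has nonzero sampling error even when (1) is exact, so it is aimed at long horizons and substantial nonlinear residuals.

## 6. Conclusion

The quadratic horizon dependence of multi-step EDMD is unavoidable for arbitrary transients, but pooling removes it near an invariant distribution. The resulting rates are minimax optimal in the three regimes of Table 1. The lower bounds use Borel systems, and smooth classes may allow faster rates. Other open questions are the exact logarithmic factor for large finite $\chi$ and the effect on closed-loop performance.

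## Appendix A. Proof of Lemma 1

Parseval's identity and Assumption 1 give

$$
\sum_\omega\|\tilde x_\omega\|^2\le2B_x^2,\qquad \sum_\omega\|\tilde u_\omega\|^2=4\sum_{\ell\in I}\|u_\ell\|^2,\qquad \mathbb E\,\tilde u_\omega\tilde u_\omega^*\preceq2I_{n_u}.\tag{A.1}
$$

For $S\subseteq\mathbb Z_{4n}$, the stacked vector $\tilde u_S=(\tilde u_\omega)_{\omega\in S}$ is thus a 2-Lipschitz linear function of the inputs. By (F1),

$$
\|\tilde u_S\|_{L^p}\le\sqrt{2|S|n_u}+C\kappa\sqrt p.\tag{A.2}
$$

We also use the *maximal bound*: the $L^p$ norm of a maximum of at most $e^p$ variables is at most $e$ times their largest $L^p$ norm.

*Bias.* By (A.2) with $p=2\log(eM)$ and Markov's inequality, $\mathbb P(\|\tilde u_\omega\|^2>\tau)\le M^{-2}$ if $C_1$ is large. Applying Cauchy–Schwarz twice, and (A.2) with $p=4$,

$$
\|\mathbb EZ_0^\tau-\beta_0\|^2\le\sum_\omega\mathbb E\|\tilde x_\omega\|^2\ \mathbb E\big[\|\tilde u_\omega\|^2\mathbf 1\{\|\tilde u_\omega\|^2>\tau\}\big]\le\frac{CB_x^2(n_u+\kappa^2)}M.
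$$

*Fluctuation.* By (5) and (A.1),

$$
\|Z_0^\tau\|^2\le2B_x^2\min\{\tau,\max_\omega\|\tilde u_\omega\|^2\}.
$$

The maximal bound with $p=2\log(4n)$ gives $\mathbb E\max_\omega\|\tilde u_\omega\|^2\le C(n_u+\kappa^2\log(eH))$. Hence $\mathbb E\|Z_0^\tau\|^2\le CB_x^2M\rho_0$.

For a unit $a$, the matrices $A_\omega=\overline{(\mathcal L^*a)_\omega}$ satisfy $\sum_\omega\|A_\omega\|^2\le1$. By Cauchy–Schwarz and (A.1),

$$
\mathbb E|\langle a,Z_0^\tau\rangle|^2\le2B_x^2\sum_\omega\mathbb E\|A_\omega\tilde u_\omega\|^2\le4B_x^2.
$$

Apply (F2) with $b^2=2B_x^2\tau$ and add the bias. ∎

## Appendix B. Proof of Lemma 2

*Noise on admissible sets.* Let $\xi_d=\bar Z_d-\beta_d$. Fix an admissible $D$ of size $s\ge1$ and put $p=4s\log(eH/s)+z$, so that $\binom{4n}s\le e^p$.

Let $V_j=(Z_{j,d})_{d\in D}$ be the statistic of trajectory $j$. Let $W_S$ be the matrix with columns $\tilde u_{j,S}$, $j\le M$. By (4) and (A.1),

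$$
\|V_j\|^2\le2B_x^2\max_{|S|=s}\|\tilde u_{j,S}\|^2.
$$

Therefore $\|V_j\|_{L^p}\le CB_x(\sqrt{sn_u}+\kappa\sqrt p)$, by (A.2) and the maximal bound.

For a unit $a$, (4) gives $\langle a,V_j\rangle=\sum_\omega\tilde x_{j,\omega}^\top A_\omega\tilde u_{j,\omega-4D}$, where the $A_\omega$ do not depend on $j$ and $\sum_\omega\|A_\omega\|^2\le1$. Hence

$$
\Sigma^2:=\sup_{\|a\|=1}\sum_j|\langle a,V_j\rangle|^2\le2B_x^2\max_{|S|=s}\|W_S\|_{\rm op}^2.
$$

For unit vectors $a,b$, the variable $\operatorname{Re}(a^*W_Sb)$ is a centered 2-Lipschitz linear function of all inputs. The operator norm is at most twice the maximum of these variables over $1/4$-nets of the two complex unit spheres. There are at most $9^{2sn_u+2M}\le e^{9M}$ pairs, because $sn_u\le M$. Using (F1) and the maximal bound with exponent $9M+p$ gives

$$
\|\Sigma\|_{L^p}\le CB_x\kappa\sqrt{M+p}.
$$

Let $\epsilon_j$ be independent uniform signs. Given the data, $\|\sum_j\epsilon_jV_j\|$ is convex and $\Sigma$-Lipschitz in $\epsilon$, with mean at most $(\sum_j\|V_j\|^2)^{1/2}$. Symmetrization, (F1) and Minkowski's inequality in $L^{p/2}$ give

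$$
\big\|(\xi_d)_{d\in D}\big\|_{L^p}\le\frac2M\Big(\sqrt M\,\|V_1\|_{L^p}+C\sqrt p\,\|\Sigma\|_{L^p}\Big)
\le CB_x\Big(\frac{sn_u+\kappa^2p}M+\frac{\kappa^2p^2}{M^2}\Big)^{1/2}.
$$

Admissibility implies $s\log(eH/s)\le M$. Markov's inequality therefore shows that, outside an event of probability $e^{-p}$,

$$
\|\xi\|_D^2\le C_3B_x^2\big(w(|D|)/M+\Delta(z)\big).\tag{B.1}
$$

Summing over $D$ gives failure probability at most $e^{-z}\sum_{s\ge1}e^{-3s}\le e^{-z}$. Assume from now on that (B.1) holds for all admissible sets.

*Selection.* Put $\lambda=C_2B_x^2/M$ and fix an admissible $D$. Optimality in (6) gives

$$
\begin{aligned}
\|\bar Z\|^2_{D\setminus\hat D}&\le\|\bar Z\|^2_{\hat D\setminus D}+\lambda w(|D|)-\lambda w(|\hat D|)\\
&\le2\|\beta\|_{D^c}^2+2\|\xi\|_{\hat D}^2+\lambda w(|D|)-\lambda w(|\hat D|).
\end{aligned}
$$

Also $\|\beta\|^2_{\hat D^c}\le\|\beta\|_{D^c}^2+2\|\bar Z\|^2_{D\setminus\hat D}+2\|\xi\|_D^2$. The error in the lemma is thus

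$$
\|\xi\|_{\hat D}^2+\|\beta\|_{\hat D^c}^2\le5\|\beta\|_{D^c}^2+2\|\xi\|_D^2+2\lambda w(|D|)+5\|\xi\|_{\hat D}^2-2\lambda w(|\hat D|).
$$

If $C_2\ge3C_3$, then by (B.1) the last two terms sum to at most $5C_3B_x^2\Delta(z)$. Applying (B.1) to $D$ finishes the proof. ∎

## Appendix C. Proof of Lemma 3

Assume $\chi<\infty$. Take an invariant $\nu$ with $d\mu_x/d\nu=1+h$ and $h\in L^2(\nu)$. Norms of functions below are in $L^2(\nu)$. By Jensen's inequality, $(Pg)(x)=\mathbb E_ug(f(x,u))$ is a contraction on this space.

*Step 1: representation.* Let $g_k(x)=\mathbb E[x_ku_0^\top\mid x_0=x]$. The Markov property and invariance give

$$
F_{\star,\ell+k,\ell}=\int g_k\,d\nu+\int(P^\ell g_k)\,h\,d\nu.\tag{C.1}
$$

The first term is constant along a diagonal, so it contributes only to $\beta_0$.

Start the system from $\nu$. The vectors $m_\ell=g_{H-\ell}(x_\ell)u_\ell$, $0\le\ell<H$, are martingale differences, and

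$$
\mathbb E\langle x_H,m_\ell\rangle=\mathbb E\|m_\ell\|^2=\|g_{H-\ell}\|^2.
$$

Expanding $\mathbb E\|x_H-\sum_\ell m_\ell\|^2\ge0$ gives

$$
\sum_{k=1}^H\|g_k\|^2\le B_x^2.\tag{C.2}
$$

*Step 2: scalar functions.* For complex $g\in L^2(\nu)$ put

$$
b_d(g)=\frac1n\sum_{l=0}^{n-1}\mathsf e(-dl/n)\int(P^lg)\,h\,d\nu.
$$

We claim that

$$
\#\{d:\ |b_d(g)|>\lambda\}\le C\|g\|\|h\|/\lambda.\tag{C.3}
$$

The powers of a contraction are compressions of the powers of a unitary operator [22]. By the spectral theorem, there is therefore a complex measure $\mathfrak m$ on $[0,n)$, of total variation $|\mathfrak m|\le\|g\|\|h\|$, with $\int(P^lg)h\,d\nu=\int\mathsf e(ly/n)\,d\mathfrak m(y)$. Extending quotients by continuity,

$$
b_d(g)=\int\frac{\mathsf e(y)-1}{n\,(\mathsf e((y-d)/n)-1)}\,d\mathfrak m(y).
$$

The function $\frac1{\mathsf e(v)-1}-\frac1{2\pi\mathrm i}\sum_{r=-1}^1\frac1{v+r}$ has only removable singularities on $[-1,1]$, so it is bounded there. Hence

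$$
b_d(g)=\sum_{m\in\{d-n,\,d,\,d+n\}}\int\frac{\mathsf e(y)-1}{2\pi\mathrm i\,(y-m)}\,d\mathfrak m(y)+O(|\mathfrak m|/n).
$$

For $y\in[j,j+1)$, replacing $1/(y-m)$ by $\mathbf 1\{j\ne m\}/(j-m)$ changes the integrand by $O((1+|j-m|)^{-2})$. With $a_j=\int_{[j,j+1)}\frac{\mathsf e(y)-1}{2\pi\mathrm i}\,d\mathfrak m$, we obtain

$$
b_d(g)=\sum_{m\in\{d-n,\,d,\,d+n\}}\ \sum_{j\ne m}\frac{a_j}{j-m}+r_d,\qquad \sum_j|a_j|+\sum_d|r_d|\le C|\mathfrak m|.
$$

Now (F3), together with Markov's inequality for $(r_d)$, proves (C.3).

*Step 3: all lags together.* Let $o_k$ be the first value of $\ell$ on diagonal $k$ of the patch. List the scalar entries of all $P^{o_k}g_k$, $k\in K_n$, as $(\phi_\alpha)$. By (C.1) and (C.2),

$$
\|\beta_d\|^2=\sum_\alpha|b_d(\phi_\alpha)|^2\quad(d\ne0),\qquad \sum_\alpha\|\phi_\alpha\|^2\le B_x^2.
$$

Let $g=\sum_\alpha\gamma_\alpha\phi_\alpha$, with independent standard complex Gaussians $\gamma_\alpha$. Then $b_d(g)$ is complex Gaussian with variance $\|\beta_d\|^2$. If $\|\beta_d\|>\lambda$, then $|b_d(g)|>\lambda$ with probability at least $e^{-1}$. Taking expectations in (C.3) and using $\mathbb E\|g\|\le B_x$ bounds the number of such $d$ by $CB_x\|h\|/\lambda$. Take the infimum over $\nu$. ∎

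## Appendix D. Proof of Theorem 2

We first show that deterministic systems can simulate stochastic models with sign outputs. We then give one family of models for each term of the lower bound.

### D.1 Reduction to sign models

A *sign model* consists of i.i.d. inputs $(u_t)_{t\in\mathbb Z}$ and an independent environment $\zeta$ in a standard Borel space, with the following properties.

- A Borel shift $\mathsf S$ on the environment preserves a law $\nu_0$.
- The law of $\zeta$ has a density $h_0$ with respect to $\nu_0$, bounded above and away from zero.
- The pair $(y_t,b_t)\in\{\pm1\}\times\{\pm1\}^N$ is a fixed Borel function of $s_t=(\mathsf S^t\zeta,u_{t-1},u_{t-2},\dots)$.
- The pair $(y_0,b_0)$ is uniform.

Its *index* is $\|h_0-1\|_{L^2(\nu_0)}$. Its target $\Theta^\circ$ has blocks $\mathbb E[y_tb_0^\top]$ and $\mathbb E[y_tu_\ell^\top]$. Its data are $M$ independent copies of $((y_t,b_t)_{0\le t\le H},U)$. All clocks and auxiliary random sequences below are part of $\zeta$.

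**Lemma 4.** For each $\varepsilon\in(0,1)$ there are $\Omega,\mu_x,\Psi$ as in Theorem 2 with the following property. Every estimator $\tilde\Theta$ induces a randomized estimator $\tilde\Theta^\circ$ for sign models, which is horizon-wise if $\tilde\Theta$ is. For every sign model there is a system $f$, with bounded Koopman operators and with $\chi$ at most the index, such that

$$
B_x^2\,\mathbb E\|\tilde\Theta^\circ-\Theta^\circ\|^2\le2\,\mathbb E\,\mathcal E(\tilde\Theta)+6\varepsilon HB_x^2.
$$

If the index is zero, $\mu_x$ is invariant.

**Proof.** The construction hides $s_t$ with a one-time pad. Take $n_x=1$, since further coordinates can be set to zero. Fix an integer $V\ge M^2(2H+1)/\varepsilon$ and a Borel injection $\iota:\{\pm1\}^N\times\mathbb Z_V\times[0,1)\to[0,1]$. Identify a tuple $(y,b,m,p)$ with the real number

$$
x=B_x\,y\,\big(1-\varepsilon\,\iota(b,m,p)\big).
$$

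Let $\Omega$ be the set of these numbers, let $\mu_x$ make the tuple uniform, and let $\Psi(x)=b$.

Fix a sign model. The law of $s_0$ is nonatomic. Every nonatomic standard Borel probability space is Borel isomorphic to $[0,1)$ with Lebesgue measure [23, Theorem 17.41]. Applying this for each value of $(y,b)$ gives a Borel bijection $s\mapsto(y(s),b(s),p(s))$ onto $\{\pm1\}^{1+N}\times[0,1)$ that makes $s_0$ uniform.

For a key $(\vartheta_m)\in[0,1)^V$, encode $(s,m)$ as $(y(s),b(s),m,\,p(s)+\vartheta_m\bmod1)$. This is a bijection onto $\Omega$. Let $f$ be the encoded form of $(s_t,m)\mapsto(s_{t+1},m+1)$, with the initial counter uniform.

For every key the initial law is $\mu_x$. Drawing $\zeta$ from $\nu_0$ gives an invariant law $\nu$ with density ratio $h_0$, so $\chi$ is at most the index. Moreover, $f(\cdot,u)_\#\nu\le2^{n_u}\nu$. Since $h_0$ is bounded above and away from zero, the Koopman operators are bounded on $L^2(\mu_x)$. Bessel's inequality gives $\|\Theta_\star-B_x\Theta^\circ\|^2\le\varepsilon^2HB_x^2$.

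Now draw the key uniformly. With probability at least $1-\varepsilon$, all counters in the data are distinct. On that event the last coordinates of the observed tuples are i.i.d. uniform and independent of the other observations. So the system data can be simulated from the sign data, within total variation $\varepsilon$, by adding independent counters and uniform variables. The simulation does not depend on the model.

We may assume that each block row of $\tilde\Theta$ has norm at most $B_x$. Let $\tilde\Theta^\circ$ be $\tilde\Theta/B_x$ evaluated on the simulated data. The simulation changes the expected loss by at most $4\varepsilon HB_x^2$. The claimed inequality thus holds on average over keys, and hence for some key. ∎

Both bounds in Theorem 2 are at least $cHB_x^2/M$. Taking $\varepsilon$ to be a small multiple of $1/M$, it suffices to prove them for sign models with $B_x=1$. In (a) it suffices to treat each term separately, capped at one.

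### D.2 Tools

We use three standard facts [24].

- Suppose $Q\ge2$ models have targets at pairwise squared distance at least $\delta$. If their data laws are all within Kullback–Leibler (KL) divergence $\frac1{10}\log Q$ of one reference law, then every estimator has average squared error at least $\delta/16$. This follows from Fano's inequality, or from Pinsker's when $Q=2$.
- The cube $\{\pm1\}^m$ contains a *code* with at least $\max\{2,e^{m/8}\}$ words at pairwise Hamming distance at least $m/4$.
- A sign with mean $a$ has KL divergence at most $a^2$ from a uniform sign.

For $\|v\|\le1$ and a uniform sign vector $\epsilon$, define the Riesz product

$$
\sigma(v,\epsilon)=\tfrac12\operatorname{Im}\prod_j(1+\mathrm iv_j\epsilon_j).
$$

It is odd in $v$, and $|\sigma|\le e^{1/2}/2<1$. Expanding the product gives $\mathbb E\sigma=0$ and $\mathbb E[\sigma\epsilon]=v/2$. With $p_j=v_jv_j'$, it also gives

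$$
\mathbb E[\sigma(v,\epsilon)\sigma(v',\epsilon)]=\tfrac18\Big(\prod_j(1+p_j)-\prod_j(1-p_j)\Big).
$$

In particular $\mathbb E\sigma^2\le\frac14\sinh\|v\|^2\le\|v\|^2$.

Suppose $v\perp v'$ and all $|p_j|\le\delta\le\frac12$. Both products are at most $e$, and their logarithms differ by $2\sum_j\operatorname{artanh}p_j=O(\sum_j|p_j|^3)$. Hence

$$
\big|\mathbb E[\sigma(v,\epsilon)\sigma(v',\epsilon)]\big|\le C\delta^2.\tag{D.1}
$$

Unless stated otherwise, the $b_t$ below are i.i.d. uniform and independent of everything else.

### D.3 The term $n_u/M$, and part (b)

Let $L=\lceil H/2\rceil$, $\eta\le1$ and $v=\eta\theta/\sqrt{Ln_u}$, with $\theta$ in a code of length $Ln_u$. Given the inputs, let the $y_t$ be independent with means $\sigma(v,(u_{t-1},\dots,u_{t-L}))$. The index is zero.

Each of the at least $H/2$ rows $t\ge L$ of $\mathbf F^\circ$ contains $v/2$. Distinct models are therefore at squared distance at least $\eta^2/4$ in each such row.

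Reveal all inputs to the estimator. The KL divergence from uniform outputs is at most $M(H+1)\eta^2$. Taking $\eta^2=c\min\{1,n_u/M\}$ gives error at least $cH\min\{1,n_u/M\}$.

A horizon-wise estimator sees only $y_0$ and $y_t$ among the outputs when it computes row $t$. For that row the divergence is at most $2M\eta^2$. Take $\eta^2=c\min\{1,Hn_u/M\}$ and sum the average errors over the rows $t\ge L$. This proves (b).

### D.4 The term $N/M$

The remaining models use a stationary clock. Let $T$ be uniform on $\{-H+1,\dots,2H\}$, and place marks at $T+3H\mathbb Z$. Each mark starts a *burst* of $H$ outputs. All bursts are generated by the same rule, with fresh randomness. Outside bursts, the outputs are independent uniform signs.

Only the burst at $T$ can meet $[0,H]$. We reveal $T$, this burst, and all $u_t$ and $b_t$ to the estimator.

For the present term, let $b_t$ be redrawn uniformly at each mark and held until the next. Let the burst repeat one sign with mean $\sigma(v,b_{T-1})$, where $v=\eta\theta/\sqrt N$ and $\theta$ lies in a code of length $N$. The index is zero, $(y_0,b_0)$ is uniform, and

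$$
\mathbb E[y_tb_0]=\mathbb P(1\le T\le t)\,\frac v2=\frac{t}{6H}\,v.
$$

The targets are at squared distance at least $cH\eta^2$, and the divergence is at most $M\eta^2$. Take $\eta^2=c\min\{1,N/M\}$.

If $H<32$, the remaining terms in (a) are at most $Cn_u/M$. We therefore assume $H\ge32$ from now on.

### D.5 The logarithmic term

In this model the system responds only at frequencies where the input happens to be large. Let

$$
q=\min\{M,\lfloor H/4\rfloor\},\qquad s=\lfloor H/(4q)\rfloor,\qquad L=qs\in[H/8,H/4].
$$

Use only the first input coordinate, and set

$$
\hat u_a=L^{-1/2}\sum_{\ell=0}^{L-1}u_{T-L+\ell}\,\mathsf e(-a\ell/L),\qquad a\in\mathbb Z_L.
$$

Split $\mathbb Z_L$ into $s$ groups of size $q$. Let $S$ contain the first maximizer of $|\hat u_a|$ in each group. The vectors $L^{-1/2}((\cos+\sin)(2\pi a\ell/L))_\ell$ are orthonormal, with entries bounded by $\sqrt{2/L}$. Their inner products with the input window are at most $\sqrt2|\hat u_a|$. By (F4),

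$$
\mathbb E\sum_{a\in S}|\hat u_a|\ge cs\sqrt{\log q}.\tag{D.2}
$$

Identify $\mathbb C$ with $\mathbb R^2$. Define unit vectors $\alpha_{a,t}=\mathsf e(-at/L)\,\overline{\hat u_a}/|\hat u_a|$, replacing the quotient by $u_{T-L}$ if $\hat u_a=0$. For $\theta\in(\mathbb R^2)^L$ put

$$
m_t(\theta)=s^{-1/2}\sum_{a\in S}\langle\theta_a,\alpha_{a,t}\rangle.
$$

Draw $g\sim\mathcal N(0,I_{2L})$. Let $y_{T+t}$, $0\le t<L$, be conditionally independent signs with means $\sin m_t(\theta+g)$. The rest of the burst is uniform. The means are odd in the inputs, so $y_0$ is uniform. The index is zero.

*Reduction to a cross-spectrum.* Let $\hat y_a=L^{-1/2}\sum_{t=0}^{L-1}y_{T+t}\,\mathsf e(-at/L)$ and $\Gamma_a(\theta)=\mathbb E[\hat y_a\overline{\hat u_a}]$. By stationarity $\mathbf F^\circ$ is Toeplitz. Let $G_k$ be its first-coordinate entry at lag $k$. Averaging over $T$ gives

$$
\Gamma_a=\frac{3H}L\sum_{k=1}^{2L-1}G_k\,\mathsf e(-ak/L).
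$$

Each of these lags occurs at least $H/2$ times in $\mathbf F^\circ$. Average the diagonals of any estimate and substitute them in this formula. By Parseval's identity, the resulting $\tilde\Gamma$ satisfies

$$
\|\tilde\Gamma-\Gamma\|^2\le(3H/L)^2\,(2L)\,(2/H)\,\|\tilde\Theta^\circ-\Theta^\circ\|^2\le C\|\tilde\Theta^\circ-\Theta^\circ\|^2.
$$

*Bayes risk.* We use the van Trees argument [25] with prior $\theta\sim\mathcal N(0,I_{2L})$. Given the inputs, $m_t(g)$ is standard normal. Thus

$$
\Gamma_a(\theta)=(eL)^{-1/2}\,\mathbb E_u\Big[|\hat u_a|\sum_{t=0}^{L-1}\sin(m_t(\theta))\,\alpha_{a,t}\Big].
$$

Under the prior, $m_t(\theta)$ is also standard normal given the inputs, so $\mathbb E_\theta\cos m_t(\theta)=e^{-1/2}$. Differentiating and using (D.2),

$$
\mathbb E\operatorname{div}\Gamma(\theta)=e^{-1}\sqrt{L/s}\ \mathbb E\sum_{a\in S}|\hat u_a|\ge c\sqrt{Ls\log q}.
$$

Reveal also $(\theta_a+g_a)_{a\in S}$ for each trajectory. Given these variables and the inputs, the outputs carry no further information on $\theta$. The gradient in $\theta$ of the joint log-density of parameter and data is

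$$
\mathcal S=-\theta+\sum_{j=1}^M\big(g_{j,a}\mathbf 1\{a\in S_j\}\big)_a,\qquad \mathbb E\|\mathcal S\|^2=2L+2sM.
$$

We may take $\tilde\Gamma$ bounded, and $\Gamma$ is bounded with bounded derivatives. Integration by parts gives $\mathbb E\langle\tilde\Gamma-\Gamma,\mathcal S\rangle=\mathbb E\operatorname{div}\Gamma$. By Cauchy–Schwarz,

$$
\mathbb E\|\tilde\Gamma-\Gamma\|^2\ge\frac{cLs\log q}{L+sM}=\frac{cL\log q}{q+M}\ge\frac{cH\log q}M.
$$

Since $\log(e\min\{M,H\})\le C(n_u+\log q)$, this bound and Section D.3 give the logarithmic term.

### D.6 The term $\Lambda$

Assume $\bar\chi>0$. Fix integers $q,r\ge1$ with $qr\le H/16$. Put $K=\lfloor H/(2q)\rfloor\ge8r$ and $L=qK\in[H/4,H/2]$.

*Parameters.* Choose disjoint sets $\mathcal K_1,\dots,\mathcal K_r\subseteq\{1,\dots,\lfloor K/4\rfloor\}$, each of size $\lfloor K/(4r)\rfloor$. Choose a code $\mathcal A$ of length $qn_u$, viewed as a set of maps $\mathbb Z_q\to\{\pm1\}^{n_u}$.

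A parameter is a word of $r$ letters $(k_i,a_i)\in\mathcal K_i\times\mathcal A$. Each position has $Q\ge4$ possible letters, with

$$
\log Q\ge c\big(qn_u+\log(eH/(qr))\big).
$$

A Hamming ball of radius $r/4$ contains at most $2^rQ^{r/4}$ words. Greedy selection therefore gives at least $Q^{r/4}$ words at pairwise distance at least $r/4$.

*Model.* Add to the environment a triple $(i,\varphi,\gamma)\in\{1,\dots,r\}\times(\mathbb R/2\pi\mathbb Z)\times\mathbb Z_q$. It moves by $(i,\varphi,\gamma)\mapsto(i,\varphi+2\pi k_i/L,\gamma+1)$, which preserves the uniform law. For $\eta\le\frac12$, give its value at time zero the density

$$
h_0=1-\eta+\eta q\,\mathbf 1\{\gamma=0\}(1+\cos\varphi).
$$

The squared index is $\eta^2(3q/2-1)$.

Let the burst repeat one sign $Y$ with conditional mean $\sigma(v,(u_\ell)_{T-L\le\ell<T})$, where

$$
v_\ell=(Ln_u)^{-1/2}\cos(\varphi+2\pi k_i\ell/L)\,a_i(\gamma+\ell).
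$$

This rule commutes with time shifts, and $y_0$ is uniform. Write $v^{i,\varphi}$ for this vector when $\gamma=0$.

Sum over each residue class modulo $q$. This shows that, on any $L$ consecutive times, these vectors have squared norm $\frac12$ and are orthogonal whenever their frequencies differ. It also shows that changing the $i$-th letter moves $v^{i,0}$ by squared distance at least $\frac12$.

*Divergence.* The triple is not revealed. Replacing $\varphi$ by $\varphi+\pi$ changes the sign of $v$, so only the cosine term of $h_0$ contributes to the mean of $Y$:

$$
\mathbb E[Y\mid T,u]=\frac\eta r\sum_{i=1}^r\int_0^{2\pi}\sigma(v^{i,\varphi},u)\cos\varphi\,\frac{d\varphi}{2\pi}.\tag{D.3}
$$

By (D.1) with $\delta=1/L$, its second moment is at most $\eta^2(1/r+C/L^2)\le C\eta^2/r$. The total KL divergence from uniform $Y$ is therefore at most $CM\eta^2/r$.

*Separation.* From (D.3) and $\mathbb E[\sigma\epsilon]=v/2$,

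$$
F^\circ_{t,\ell}=\mathbb P\big(\ell<T\le\min\{t,\ell+L\}\big)\ \frac\eta{4r}\sum_i(v_\ell^{i,0})^\top.
$$

The probability is at least $1/12$ when $0\le\ell<L$ and $t\ge3H/4$. By orthogonality, the selected words have targets at squared distance at least $cH\eta^2/r$.

Take $\eta^2=c\min\{1,\ \bar\chi^2/q,\ r^2\log Q/M\}$ with $c$ small. The index is then at most $\bar\chi$, and the testing bound of Section D.2 gives error at least

$$
cH\min\Big\{\frac1r,\ \frac{\bar\chi^2}{qr},\ \frac{qr\,n_u+r\log(eH/(qr))}M\Big\}.\tag{D.4}
$$

*Choice of $q$ and $r$.* Given $s\in\{1,\dots,H\}$, put

$$
s'=\lceil s/32\rceil,\qquad q=\min\{s',\lceil1+\bar\chi^2\rceil\},\qquad r=\lfloor s'/q\rfloor.
$$

Then $s/64\le qr\le\min\{s,H/16\}$ and $r\ge s/(128(1+\bar\chi^2))$. Either $r=1$ or $q\ge\bar\chi^2$, so $1/r\ge\min\{1,\bar\chi^2/s\}$. Thus (D.4) is at least

$$
cH\min\Big\{1,\ \frac{\bar\chi^2}s,\ \frac sM\Big(n_u+\frac{\log(eH/s)}{1+\bar\chi^2}\Big)\Big\}.
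$$

Maximizing over $s$ gives $cH\min\{1,\Lambda_{1/(1+\bar\chi^2)}(\bar\chi)\}$, which completes the proof of Theorem 2. ∎
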